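# ON LOCAL NON-GLOBAL MINIMIZERS OF QUADRATIC MATRIX PROBLEMS WITHOUT DEFINITENESS OR DIAGONALIZABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taati and Salahi found necessary conditions for a local non-global minimizer of a quadratic function under one quadratic constraint, assuming that the Hessian pencil contains a positive definite matrix. We extend their theorem to quadratic matrix problems in $n\times r$ variables with at most $\kappa$ constraints, not all of them affine equations, where $\kappa=r$ in the real case and $\kappa=2r$ in the complex case. Our conditions are necessary and sufficient, cover non-strict minimizers, and need no constraint qualification, definiteness or simultaneous diagonalizability. We deduce that no other KKT point has the value of a strict local non-global minimizer, and that every sublevel set has at most two bounded connected components. Nevertheless, for $\kappa\ge3$ there can be $\lfloor 3n/2\rfloor$ strict local non-global minimizers. Both the characterization and the bound on components fail for $\kappa+1$ constraints.

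**Key words.** quadratically constrained quadratic optimization, quadratic matrix programming, local minimizer, secular function, sublevel set

**AMS subject classifications.** 90C20, 90C26, 90C46

## 1. Introduction.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and give $\mathbb F^{n\times r}$ the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^HY)$. We study the problem

$$
\begin{aligned}
\min\quad & q(X):=\langle X,AX\rangle+2\langle a,X\rangle\\
& g_k(X)\le0\ \ (k\in\mathcal I),\qquad g_k(X)=0\ \ (k\in\{1,\dots,m\}\setminus\mathcal I),
\end{aligned}\tag{1.1}
$$

where $g_k(X):=\langle X,B_kX\rangle+2\langle b_k,X\rangle+\beta_k$. The matrices $A,B_k\in\mathbb F^{n\times n}$ are Hermitian, $a,b_k\in\mathbb F^{n\times r}$ and $\beta_k\in\mathbb R$. Let $\kappa$ be the real dimension of a row of $X$, so $\kappa=r$ for $\mathbb F=\mathbb R$ and $\kappa=2r$ for $\mathbb F=\mathbb C$.

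We work in the range $m\le\kappa$. There strong duality holds under regularity assumptions, and the global minimizers are well understood [3, 4, 5]. The case $m=\kappa=1$ is the generalized trust-region subproblem. The case $m=\kappa=2$ includes complex quadratic optimization with two constraints. Local non-global minimizers matter because they can become optimal when further constraints are added.

Martínez [10] showed that the classical trust-region subproblem has at most one local non-global minimizer. Taati and Salahi [13] treated $m=\kappa=1$ under the Slater condition and the assumption that $A+\hat\lambda B_1\succ0$ for some $\hat\lambda$. They proved that $A+\lambda^*B_1$ is nonsingular with exactly one negative eigenvalue, where $\lambda^*$ is the multiplier. Their main theorem [13, Theorem 3.8] states that $\varphi'(\lambda^*)\ge0$ for the secular function $\varphi$.

The gap between necessary and sufficient conditions was closed by Wang and Xia [17] for the ball, and by Wang, Song and Xia [15] for jointly definite Hessians. The latter paper also shows, under regularity assumptions, that the complex problem with one constraint has no local non-global minimizer. Ai, Zhang and Yuan [2] characterized the *strict* local non-global minimizers for $m=\kappa=1$ without assumptions. They also proved that there are at most two local non-global minimizers under joint definiteness, and refuted a conjectured description of the non-strict ones. Real homogeneous problems with two constraints are treated in [11].

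In this paper we prove the following for every $m\le\kappa$, provided that the constraints are not all affine equations.

1. Theorem 3.2 characterizes all local non-global minimizers, strict or not. The condition $\varphi'(\lambda^*)\ge0$ becomes a matrix inequality, and it is completed by the requirement that $\varphi$ vanish in the degenerate directions. The conditions can be tested at a given point with polynomially many arithmetic operations.
2. A strict local non-global minimizer satisfies the second-order sufficient condition (Corollary 3.3), and no other KKT point has the same value (Theorem 4.1).
3. Every sublevel set has at most two bounded components, whatever $n$, $r$ and $m$ are (Theorem 4.2).
4. The bound of [2] on the number of minimizers does not extend. For $\kappa\ge3$ there are instances with strictly convex constraints and $\lfloor3n/2\rfloor$ strict local non-global minimizers (Theorem 6.2).

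For $\kappa=1$, the necessity of the second-order sufficient condition at strict local non-global minimizers is due to [2, 15].

The analysis in [13] diagonalizes the two Hessians. Three or more Hessians cannot in general be diagonalized together, even if one of them is positive definite. We use instead a finite-dimensional case of Pontryagin's theorem on forms with one negative square; see [8]. The rounding in Lemma 2.2 is related to the rank-one decomposition of Sturm and Zhang [12], and Lemma 3.1 is a local duality of Toland's type [14]. The form of Theorem 3.2 was suggested by Ahmadi and Zhang's description of the local minimizers of cubic polynomials [1].

Section 2 establishes regularity and the inertia of the Lagrangian Hessian. Section 3 proves the characterization, and Section 4 treats values and sublevel sets. Section 5 specializes the results to two complex constraints. Section 6 constructs instances with many minimizers.

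**Notations:** $X^H$ is the conjugate transpose, $G^\dagger$ is the Moore–Penrose inverse, and $\|X\|^2=\langle X,X\rangle$. A row $w\in\mathbb F^{1\times r}$ is identified with a vector of $\mathbb R^\kappa$, of length $|w|$. We write $g=(g_1,\dots,g_m)^T$ and, for $\lambda\in\mathbb R^m$,

$$
B(\lambda)=\sum_k\lambda_kB_k,\quad b(\lambda)=\sum_k\lambda_kb_k,\quad G(\lambda)=A+B(\lambda),\quad L(X,\lambda)=q(X)+\lambda^Tg(X).
$$

## 2. Conditions on local and global minimizers.

**2.1. Assumptions.** Unless stated otherwise, the following are in force.

**Assumption 1.** $m\le\kappa$.

**Assumption 2.** Some $B_k$ is nonzero, or $\mathcal I\neq\emptyset$.

If Assumption 2 fails, the feasible set is an affine subspace or is empty, and every local minimizer is global.

**2.2. Necessary conditions.** We first show that a constraint qualification holds automatically.

DEFINITION 2.1. *A point $X$ is regular if $g(X)=0$ and the matrices $B_kX+b_k$, $k=1,\dots,m$, are linearly independent over $\mathbb R$.*

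LEMMA 2.2. *If $X^*$ is a local non-global minimizer of (1.1), then $m=\kappa$ and $X^*$ is regular.*

*Proof.* Suppose not, and let $J=\{k:g_k(X^*)=0\}$. Either $|J|<\kappa$, in which case we put $\mu=0$, or $|J|=m=\kappa$ and $B(\mu)X^*+b(\mu)=0$ for some $\mu\ne0$.

Take a feasible point $X^*+D$ with $q(X^*+D)<q(X^*)$. Choose a unitary $U\in\mathbb F^{r\times r}$ such that $(DU)^HB(\mu)DU$ is diagonal, and let $v_1,\dots,v_r$ be the columns of $DU$. Then $\sum_jv_j^HCv_j=\langle D,CD\rangle$ for every Hermitian $C$. The affine space
$$\mathcal A=\Big\{X^*+\sum_jv_jw_j:\ w_j\in\mathbb F^{1\times r}\Big\}$$
contains $X^*+sD$ for all real $s$.

We claim that for $v\in\{v_1,\dots,v_r\}$, $X\in\mathcal A$ and $\varepsilon>0$, there is $X'\in\mathcal A$ such that
$$
g_k(X')=g_k(X)+\varepsilon v^HB_kv\ \ (k\in J),\qquad q(X')\le q(X)+\varepsilon v^HAv, \tag{2.1}
$$
and $\|X'-X\|=O(\|X-X^*\|+\sqrt\varepsilon)$.

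Put $h=(v^HB_kv)_{k\in J}$ and $\Lambda w=(\langle B_kX+b_k,vw\rangle)_{k\in J}$. We first find a unit row $w$ with $\Lambda w=\gamma h$ and $\gamma=O(\|X-X^*\|)$. If $|J|<\kappa$, take $w\in\operatorname{Null}(\Lambda)$. Otherwise
$$\mu^T\Lambda w=\langle B(\mu)(X-X^*),vw\rangle,$$
and there are two cases.

*Case 1.* $\mu^Th=0$. Then $v^HB(\mu)v_j=0$ for all $j$, so $\mu^T\Lambda=0$. Hence $\Lambda$ is singular, and we again take $w\in\operatorname{Null}(\Lambda)$.

*Case 2.* $\mu^Th\ne0$. The condition $\Lambda w\in\operatorname{span}(h)$ consists of $\kappa-1$ linear equations, so it has a unit solution. For this solution, $\gamma=\mu^T\Lambda w/\mu^Th=O(\|X-X^*\|)$.

For real $\tau$ and $k\in J$ we now have, with a constant $c$,
$$
\begin{aligned}
g_k(X+\tau vw)&=g_k(X)+(\tau^2+2\gamma\tau)h_k,\\
q(X+\tau vw)&=q(X)+(\tau^2+2\gamma\tau)v^HAv+c\tau .
\end{aligned}
$$
The equation $\tau^2+2\gamma\tau=\varepsilon$ has one root of each sign, both of modulus at most $2|\gamma|+\sqrt\varepsilon$. Choosing a root with $c\tau\le0$ proves the claim.

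Start at $X^*+sD$, where $0<s<1$, and apply (2.1) successively to $v_1,\dots,v_r$ with $\varepsilon=s(1-s)$. The resulting point $X_s$ tends to $X^*$ as $s\to0$. A quadratic function $f$ with quadratic part $\langle X,CX\rangle$ satisfies
$$f(X^*+sD)+s(1-s)\langle D,CD\rangle=(1-s)f(X^*)+sf(X^*+D).$$
Thus $g_k(X_s)=sg_k(X^*+D)$ for $k\in J$, and $q(X_s)<q(X^*)$. For small $s$ the point $X_s$ is feasible, which contradicts local minimality. ∎

In particular, every local minimizer is global when $m<\kappa$.

Now let $m=\kappa$, let $X^*$ be regular, and suppose that $\nabla_XL(X^*,\lambda^*)=0$. Put
$$
q^*=q(X^*),\quad G=G(\lambda^*),\quad W_k=B_kX^*+b_k,\quad T=\{D:\langle W_k,D\rangle=0\text{ for all }k\}.
$$
For $v\in\mathbb F^n$, put $h(v)=(v^HB_kv)_k$ and $\Lambda_vw=(\langle W_k,vw\rangle)_k$. Then
$$L(X^*+D,\lambda^*)=q^*+\langle D,GD\rangle, \tag{2.2}$$
$$g(X^*+vw)=2\Lambda_vw+|w|^2h(v). \tag{2.3}$$

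At a regular local minimizer, the classical optimality conditions [7] give a unique such $\lambda^*$, with $\lambda_k^*\ge0$ for $k\in\mathcal I$. They also give $\langle D,GD\rangle\ge0$ on the critical cone, which contains $T$.

LEMMA 2.3. *Let $m=\kappa$, and let $X^*$ be a regular local minimizer.*

*(i) $G$ has at most one negative eigenvalue, and $\Lambda_v$ is bijective whenever $v^HGv<0$.*

*(ii) $X^*$ is non-global if and only if $G$ has a negative eigenvalue. In that case $\lambda_k^*>0$ for all $k\in\mathcal I$.*

*Proof.* (i) Each negative eigenvalue of $G$ contributes $\kappa$ negative squares to the real form $\langle D,GD\rangle$, whereas $T$ has codimension $\kappa$. If $v^HGv<0$ and $w\neq0$, then $vw\notin T$, so $\Lambda_vw\ne0$.

(ii) If $G\succeq0$, then (2.2) gives $q(X)\ge L(X,\lambda^*)\ge q^*$ for every feasible $X$. Suppose that $G$ has a negative eigenvalue.

If some $B_k\ne0$, the open set $\{v:v^HGv<0\}$ contains a vector with $h(v)\ne0$. Let $z=\Lambda_v^{-1}h(v)$ and $w=-2z/|z|^2$. By (2.3) and (2.2), $g(X^*+vw)=0$ and $q(X^*+vw)<q^*$.

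If all $B_k$ vanish, take $k\in\mathcal I$, a vector $v$ with $v^HAv<0$, and $w=-\Lambda_v^{-1}e_k$. The ray $X^*+\tau vw$, $\tau\ge0$, is feasible, and $q\to-\infty$ along it. So $X^*$ is non-global in both cases.

Finally, suppose that $\lambda_k^*=0$ for some $k\in\mathcal I$. The critical cone then contains a half of the subspace $\{D:\langle W_l,D\rangle=0,\ l\ne k\}$. The form is even, so it is nonnegative on this subspace of codimension $\kappa-1$. This is impossible for a form with $\kappa$ negative squares. ∎

## 3. Characterization of the local non-global minimizers.

By Section 2, every local non-global minimizer and its multiplier satisfy the following condition.

**(C1)** $m=\kappa$, $X^*$ is regular, $\nabla_XL(X^*,\lambda^*)=0$, $\lambda_k^*>0$ for $k\in\mathcal I$, and $G$ has exactly one negative eigenvalue.

Assume (C1). Let $\mathcal V_-,\mathcal V_0,\mathcal V_+$ be the spaces of matrices whose columns lie in the negative, null and positive spectral subspaces of $G$. Put $\mathcal V=\mathcal V_-\oplus\mathcal V_+$, and note that $\dim_{\mathbb R}\mathcal V_-=\kappa$.

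For $\lambda$ in a small ball around $\lambda^*$, the form of $G(\lambda)$ is negative definite on $\mathcal V_-$ and positive definite on $\mathcal V_+$. Hence, for each $Y\in\mathcal V_0$, the restriction of $L(\cdot,\lambda)$ to $X^*+Y+\mathcal V$ has a unique stationary point $X(\lambda,Y)$. This point is rational in $\lambda$ and affine in $Y$. Define
$$
\theta(\lambda,Y)=L(X(\lambda,Y),\lambda),\qquad \varphi(\lambda,Y)=g(X(\lambda,Y))=\nabla_\lambda\theta(\lambda,Y).
$$
Then $X(\lambda^*,Y)=X^*+Y$ and $\theta(\lambda^*,Y)=q^*$. The Jacobian of $\varphi$ in $\lambda$ at $(\lambda^*,0)$ is
$$\Phi=\big(-2\langle W_k,G^\dagger W_l\rangle\big)_{k,l=1}^m. \tag{3.1}$$

If $G$ is nonsingular we drop $Y$. In that case
$$X(\lambda)=-G(\lambda)^{-1}(a+b(\lambda)),\qquad \varphi(\lambda)=g(X(\lambda)),\qquad\Phi=\varphi'(\lambda^*),$$
and for $\kappa=1$ this $\varphi$ is the secular function of [13].

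LEMMA 3.1. *Suppose that (C1) holds and $T\cap\mathcal V_-=\{0\}$. Then $X^*$ is a local minimizer if and only if $\theta\ge q^*$ near $(\lambda^*,0)$.*

*Proof.* The derivative of $g$ at $X^*$ maps $\mathcal V_-$ bijectively onto $\mathbb R^m$.

Let $X^*$ be a local minimizer, and let $(\lambda,Y)$ be close to $(\lambda^*,0)$. The implicit function theorem gives a small $E\in\mathcal V_-$ with $g(X(\lambda,Y)+E)=0$. Therefore
$$q^*\le q(X(\lambda,Y)+E)=\theta(\lambda,Y)+\langle E,G(\lambda)E\rangle\le\theta(\lambda,Y).$$

Conversely, let $X$ be feasible and close to $X^*$, and let $Y$ be the $\mathcal V_0$-component of $X-X^*$. The linear system $\nabla_XL(X,\lambda)\perp\mathcal V_-$ has a unique solution $\lambda$, and this solution is close to $\lambda^*$. The matrix $Z=X-X(\lambda,Y)\in\mathcal V$ is then $G(\lambda)$-orthogonal to $\mathcal V_-$. On $\mathcal V$ the form of $G(\lambda)$ is nondegenerate with $\kappa$ negative squares, so $\langle Z,G(\lambda)Z\rangle>0$ unless $Z=0$. Since $\lambda_k>0$ for $k\in\mathcal I$,
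$$q(X)\ge L(X,\lambda)=\theta(\lambda,Y)+\langle Z,G(\lambda)Z\rangle\ge\theta(\lambda,Y). \tag{3.2}$$
This proves the converse. ∎

We next expand $\theta$ along a line. Fix $\mu\in\mathbb R^m$ and $Y\in\mathcal V_0$ with $g(X^*+Y)=0$. Let $S$ be the restriction of $G^\dagger B(\mu)$ to $\operatorname{Range}(G)$, and put
$$D=G^\dagger\big(B(\mu)(X^*+Y)+b(\mu)\big),\qquad c_j=\langle D,GS^jD\rangle .$$
For $Z\in\mathcal V$,
$$L(X^*+Y+Z,\lambda^*+s\mu)=q^*+2s\langle GD,Z\rangle+\langle Z,G(I+sS)Z\rangle .$$
Hence, for small $s$,
$$X(\lambda^*+s\mu,Y)=X^*+Y-s(I+sS)^{-1}D, \tag{3.3}$$
$$\theta(\lambda^*+s\mu,Y)=q^*-c_0s^2+c_1s^3-c_2s^4+\cdots. \tag{3.4}$$

By Proposition A.1 in the Appendix, applied on $\operatorname{Range}(G)$, there is $\sigma\in\mathbb C$ such that
$$c_2-2(\operatorname{Re}\sigma)c_1+|\sigma|^2c_0\ge0. \tag{3.5}$$
Equality holds only if $p(S)D=0$, where $p(t)=(t-\sigma)(t-\bar\sigma)$.

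We can now prove the main result.

THEOREM 3.2. *Under Assumptions 1 and 2, $X^*$ is a local non-global minimizer of (1.1) if and only if there is $\lambda^*$ satisfying (C1) and the following two conditions:*

**(C2)** $\Phi\succeq0$;

**(C3)** *$\varphi(\lambda^*+\mu,Y)=0$ for all sufficiently small $\mu\in\operatorname{Null}(\Phi)$ and $Y\in\mathcal V_0$.*

*In that case, the feasible points near $X^*$ with value $q^*$ are the points $X(\lambda^*+\mu,Y)$ with $(\mu,Y)$ as in (C3). They form a manifold of dimension $\dim\operatorname{Null}(\Phi)+\dim_{\mathbb R}\mathcal V_0$.*

*Proof.* *Necessity.* Lemmas 2.2 and 2.3 give (C1) and $T\cap\mathcal V_-=\{0\}$. By Lemma 3.1, $\theta\ge q^*$ on a product of small balls around $\lambda^*$ and $0$. Since $\theta(\lambda^*,Y)=q^*$, we obtain (C2), and also $g(X^*+Y)=\varphi(\lambda^*,Y)=0$ for small $Y$.

Fix $0\ne\mu\in\operatorname{Null}(\Phi)$, and write $D(Y)$ and $c_j(Y)$ for the quantities above. Then $c_0(0)=0$, and (3.4) gives $c_0(Y)\le0$ for small $Y$. We show that $c_0(Y)=0$.

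The quadratic function $c_0$ has a local maximum at $0$, so its linear part $2\langle D(0),B(\mu)Y\rangle$ vanishes on $\mathcal V_0$. Thus $d^HB(\mu)v=0$ for every column $d$ of $D(0)$ and every $v\in\operatorname{Null}(G)$.

Because $g$ vanishes on $X^*+\mathcal V_0$, all $W_k$ lie in $\mathcal V$. Regularity then gives $D(0)\ne0$. As $c_0(0)=0$, some nonzero column $d$ of $D(0)$ has $d^HGd\le0$. Every column of $E=G^\dagger B(\mu)Y$ is $G$-orthogonal to $d$. Proposition A.1(i) therefore gives $c_0(Y)=\langle E,GE\rangle\ge0$, so $c_0(Y)=0$.

Now $\theta\ge q^*$ and (3.4) force $c_1(Y)=0$ and $c_2(Y)\le0$. By (3.5), $c_2(Y)=0$ and $p(S)D(Y)=0$. The last identity is a second-order recurrence for the numbers $c_j(Y)$, so all of them vanish.

Since $\theta$ is rational in $\lambda$, it follows that $\theta(\lambda^*+s\mu,Y)=q^*$ whenever $\lambda^*+s\mu$ lies in the ball. These points minimize $\theta(\cdot,Y)$, so $\varphi$ vanishes at them. This proves (C3).

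*Sufficiency.* Condition (C3) with $\mu=0$ shows that all $W_k$ lie in $\mathcal V$. Hence $\mathcal D=\operatorname{span}_{\mathbb R}\{G^\dagger W_k\}$ has dimension $\kappa$, and the form of $G$ is nonpositive on $\mathcal D$ by (C2).

Suppose that $0\ne E\in T\cap\mathcal V_-$. Then $E$ is $G$-orthogonal to $\mathcal D$ and $\langle E,GE\rangle<0$. So $\mathcal D+\mathbb RE$ has dimension $\kappa+1$, and the form is nonpositive on it. This is impossible, because $\mathcal V_+$ has codimension $\kappa$ in $\mathcal V$. Thus Lemma 3.1 applies.

Write $\lambda=\lambda^*+\mu+\nu$ with $\mu\in\operatorname{Null}(\Phi)$ and $\nu\perp\operatorname{Null}(\Phi)$. By (C3), the gradient $\nabla_\lambda\theta$ vanishes at $(\lambda^*+\mu,Y)$, and hence $\theta=q^*$ there. Near $(\lambda^*,0)$, the Hessian in $\lambda$ is uniformly positive definite on $\operatorname{Null}(\Phi)^\perp$. Taylor's theorem gives
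$$\theta(\lambda,Y)\ge q^*+c|\nu|^2 \tag{3.6}$$
for some $c>0$. So $X^*$ is a local minimizer, and it is non-global by Lemma 2.3.

Finally, if $X$ is feasible, close to $X^*$, and has $q(X)=q^*$, then (3.2) and (3.6) give $Z=0$ and $\nu=0$. Conversely, each point $X(\lambda^*+\mu,Y)$ in (C3) is feasible and has value $q^*$. The derivative of this parametrization at the origin is $(\mu,Y)\mapsto Y-\sum_k\mu_kG^\dagger W_k$, which is injective. ∎

COROLLARY 3.3. *(i) $X^*$ is a strict local non-global minimizer if and only if $m=\kappa$ and $X^*=X(\lambda^*)$, where $G(\lambda^*)$ is nonsingular with exactly one negative eigenvalue and*
$$\varphi(\lambda^*)=0,\qquad\varphi'(\lambda^*)\succ0,\qquad\lambda_k^*>0\ \ (k\in\mathcal I).$$
*At such a point the form of $G$ is positive definite on $T$.*

*(ii) If some real linear combination of $A,B_1,\dots,B_m$ is positive definite, then $G$ is nonsingular at every local non-global minimizer.*

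*Proof.* (i) The minimizer is strict exactly when the manifold in Theorem 3.2 is a point. Note that $\Phi\succ0$ implies the independence of the $W_k$. Moreover, $T$ is the $G$-orthogonal complement of $\mathcal D$, which is now a negative definite subspace of maximal dimension.

(ii) If $Gv=0$, then (C3) with $\mu=0$ and (2.3) give $h(v)=0$. Hence $v^HAv=0$ as well, and so $v=0$. ∎

For $\kappa=1$, part (ii) and (C2) give Theorems 3.7 and 3.8 of [13]. The next result reduces (C3) to a finite test.

PROPOSITION 3.4. *Under (C1), condition (C3) holds if and only if $\varphi(\lambda^*+s\mu,Y)=O(s^5)$ as $s\to0$, for all $\mu\in\operatorname{Null}(\Phi)$ and $Y\in\mathcal V_0$. Consequently, whether a given point is a local non-global minimizer can be decided with a number of arithmetic operations and comparisons polynomial in $n$ and $r$.*

*Proof.* Necessity holds because $\varphi$ is a polynomial in $Y$. For sufficiency, $s=0$ gives $g(X^*+Y)=0$. Integration then gives $\theta(\lambda^*+s\mu,Y)=q^*+O(s^6)$. So $c_0=c_1=c_2=0$ and $p(S)D=0$, which implies
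$$(I+sS)^{-1}D=\frac{(1+2s\operatorname{Re}\sigma)D-sSD}{|1+s\sigma|^2}.$$
By (3.3), $|1+s\sigma|^4\varphi(\lambda^*+s\mu,Y)$ is a polynomial in $s$ of degree at most four. It is $O(s^5)$, so it is zero.

The test therefore asks whether certain polynomials, of degree at most four in $\mu$ and two in $Y$, vanish identically. Their coefficients are obtained by expanding (3.3). Conditions (C1) and (C2) require only linear algebra. ∎

**Example 1.** Assumption 1 cannot be relaxed. Let $X$ have rows $x,y,z\in\mathbb R^\kappa$, and consider
$$\min\{x_1+|z|^2:\ |x|^2=1,\ x_2=\dots=x_\kappa=0,\ |y|^2+|z-e_1|^2=1\}.$$
There are $\kappa+1$ constraints. The point $(e_1,0,0)$ is a regular, strict local non-global minimizer, but $G=\operatorname{diag}(-\tfrac12,0,1)$. Thus (C3) fails, and so does the second-order sufficient condition.

## 4. Objective values and sublevel sets.

For the classical trust-region subproblem, the local non-global minimum is the second smallest KKT value [16]. With several local non-global minimizers this cannot hold for all of them, but their values remain separated.

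THEOREM 4.1. *If $X^*$ is a strict local non-global minimizer, then no other KKT point of (1.1) has the value $q(X^*)$. In particular, distinct strict local non-global minimizers have distinct values.*

*Proof.* Suppose that $X=X^*+D$ is a KKT point with multiplier $\lambda$, where $D\ne0$ and $q(X)=q^*$. Since $G$ is nonsingular, $\mu=\lambda-\lambda^*\neq0$. Put $S=G^{-1}G(\lambda)$ and $c_j=\langle D,GS^jD\rangle$. Expanding the two Lagrangians at their stationary points gives
$$c_0=L(X,\lambda^*)-q^*\le0,\qquad c_1=L(X^*,\lambda)-L(X,\lambda)=0.$$
Proposition A.1 now gives $c_2\ge0$. On the other hand,
$$\sum_k\mu_kW_k=G(\lambda)X^*+a+b(\lambda)=-G(\lambda)D.$$
So $c_2=-\tfrac12\mu^T\Phi\mu<0$ by (3.1) and Corollary 3.3, a contradiction. ∎

By deforming the objective, we turn this into a global statement.

THEOREM 4.2. *Under Assumptions 1 and 2, for every $t\in\mathbb R$ the set*
$$\Omega_t=\{X\text{ feasible for (1.1)}:\ q(X)\le t\}$$
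*has at most two bounded connected components.*

*Proof.* The closed semialgebraic set $\Omega_t$ has finitely many components [6]. Suppose that three of them are bounded. Choose disjoint compact neighborhoods $U_1,U_2,U_3$ of these components whose boundaries do not meet $\Omega_t$. Let $K_i$ be the set of feasible points in $U_i$, and let $t_i=\min_{K_i}q$. Then
$$\max_it_i<q(X)\quad\text{for all feasible }X\in\partial U_1\cup\partial U_2\cup\partial U_3. \tag{4.1}$$

If $X_i$ minimizes $q$ on $K_i$, adding $\varepsilon\|X-X_i\|^2$ to $q$ leaves $t_i$ unchanged and strictly increases the other two minima. For small $\varepsilon>0$ it preserves (4.1), and the problem keeps the form (1.1) up to an additive constant. After at most two such changes the $t_i$ are distinct. We may therefore assume that $t_1>\max\{t_2,t_3\}$.

Let $X^*$ minimize $q$ on $K_1$. It is a local minimizer by (4.1). Define
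$$q_\alpha(X)=q(X)+\alpha\|X-X^*\|^2,\qquad \alpha_i=\max_{X\in K_i}\frac{t_1-q(X)}{\|X-X^*\|^2}>0\quad(i=2,3).$$
Let $Y_i$ attain the maximum $\alpha_i$, and assume that $\alpha:=\alpha_2\le\alpha_3$. Then $Y_2$ minimizes $q_\alpha$ on $K_2$, and
$$q_\alpha(Y_2)=t_1,\qquad q_\alpha(Y_3)\le t_1. \tag{4.2}$$
Since $q(Y_2)<t_1$, (4.1) shows that $Y_2$ is interior to $U_2$. Hence $Y_2$ is a local minimizer of $q_\alpha$ on the whole feasible set.

The point $X^*$ is a strict local minimizer of $q_{\alpha/2}$. It is non-global, because $q_{\alpha/2}(Y_2)<t_1$. By Corollary 3.3, $m=\kappa$, $X^*$ is regular, $\lambda_k^*>0$ for $k\in\mathcal I$, and $G+\frac\alpha2I$ has $n-1$ positive eigenvalues. The multiplier $\lambda^*$ is the same for $q$, $q_{\alpha/2}$ and $q_\alpha$.

The point $X^*$ is also a strict local minimizer of $q_\alpha$. If it were non-global, then $Y_2$ would be non-global too, and hence a KKT point by Lemma 2.2. This would contradict Theorem 4.1. So $X^*$ is a global minimizer of $q_\alpha$, and Lemma 2.3 gives $G+\alpha I\succeq0$.

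With $D_i=Y_i-X^*$, equations (2.2) and (4.2) now give
$$0\le\langle D_i,(G+\alpha I)D_i\rangle=q_\alpha(Y_i)-t_1+\lambda^{*T}g(Y_i)\le0 .$$
Hence $g(Y_i)=0$ and $(G+\alpha I)D_i=0$ for $i=2,3$. The null space of $G+\alpha I$ is therefore spanned by a single vector $v$, and $D_i=vw_i$ with $w_i\ne0$.

Since $v^H(G+\frac\alpha2I)v<0$, Lemma 2.3 applied to $q_{\alpha/2}$ shows that $\Lambda_v$ is bijective. Put $z=\Lambda_v^{-1}h(v)$. By (2.3), $2w_i=-|w_i|^2z$. Thus $z\ne0$ and $w_2=w_3=-2z/|z|^2$. This gives $Y_2=Y_3$, a contradiction. ∎

COROLLARY 4.3. *Let $X^*$ be a strict local non-global minimizer with value $t$, and suppose that $\Omega_t$ is bounded. Then every point of $\Omega_t\setminus\{X^*\}$ can be joined to a global minimizer by a path in $\Omega_t$.*

*Proof.* One component of $\Omega_t$ is $\{X^*\}$, so the rest is connected and contains the global minimizers. Connected semialgebraic sets are path connected [6]. ∎

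The bound in Theorem 4.2 is attained by the constraints $|x|^2=1$, $x_2=\dots=x_\kappa=0$. It fails for $m=\kappa+1$. For $\kappa\ge2$, minimize $-|x|^2$ over a regular simplex in $\mathbb R^\kappa$ centered at the origin; its $\kappa+1$ vertices form a sublevel set. For $\kappa=1$, use the constraints $x_1^2=x_2^2=1$.

## 5. Application.

Take $\mathbb F=\mathbb C$ and $r=1$, and consider
$$\min\{q(z):\ g_1(z)\le0,\ g_2(z)\le0,\ z\in\mathbb C^n\},\qquad B_1\succ0. \tag{5.1}$$
This includes the complex Celis–Dennis–Tapia problem and, for $B_2=0$, the complex trust-region subproblem with a linear cut.

By Theorem 3.2 and Corollary 3.3, the local non-global minimizers of (5.1) are exactly the regular points $-G(\lambda)^{-1}(a+b(\lambda))$ such that

- $\lambda_1,\lambda_2>0$, and $G(\lambda)$ is nonsingular with exactly one negative eigenvalue;
- the $2\times2$ matrix $\varphi'(\lambda)$ is positive semidefinite;
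- $\varphi$ vanishes near $\lambda$ on $\lambda+\operatorname{Null}(\varphi'(\lambda))$.

By Theorem 4.2, every sublevel set of (5.1) has at most two components.

For one real constraint, joint definiteness makes every local non-global minimizer strict [2, Theorem 2.21]. This is false for two complex constraints, so degenerate directions occur even in the definite case.

**Example 2.** Consider
$$\min\{|z_2|^2+2\operatorname{Re}(\bar z_2(z_1+1)):\ |z_1|^2+|z_2|^2=1,\ \operatorname{Im}(\bar z_2(z_1-1))=0\}.$$
At a feasible point with $z_1\ne1$ we have $z_2=s(z_1-1)$ for a real $s$, and the objective equals $(1-2s)|z_2|^2$. Every point $(z_1,0)$ with $|z_1|=1$ and $z_1\ne1$ is therefore a non-strict local minimizer with value $0$. It is non-global, since the value at $(0,-1)$ is $-1$.

Subtracting a large multiple of $g_1+g_2$ from the objective makes both multipliers at a given such point positive. By Theorem 3.2, this yields an instance of (5.1) with a non-strict local non-global minimizer.

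## 6. The number of strict local non-global minimizers.

By Corollary 3.3, the multipliers of these points are nonsingular common zeros of the $m$ polynomials $\det(G(\lambda))^2\varphi_k(\lambda)$. Each has degree at most $2n$, so Bézout's theorem bounds their number by $(2n)^m$.

We now give a lower bound. We use the standard fact that a regular local minimizer of an equality constrained problem that satisfies the second-order sufficient condition persists, together with its multiplier, under small changes of the data [7].

**Example 3.** Let $\mathbb F=\mathbb R$ and $n=r=m=2$. Denote the rows of $X$ by $x,u$, and put $c=(0,26)$ and $\ell(u)=u_1+2u_2+3$. Consider
$$
\begin{aligned}
\min\quad&|x|^2+\eta u_1\\
&\langle x,u\rangle-\ell(u)=0,\\
&|u-c|^2-625+1300\varepsilon x_1-675\varepsilon^2|x|^2=0 .
\end{aligned}\tag{6.1}
$$
We show that there are three strict local non-global minimizers when $\varepsilon>0$ is small and $\eta>0$ is sufficiently small depending on $\varepsilon$. First let $\eta=0$.

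*(a)* The points with $x=0$ and $u=(-7,2)$ or $u=(-15,6)$ have value $0$, multiplier $0$ and $G=\operatorname{diag}(1,0)$. At both points the gradients of the constraints with respect to $u$ are independent. Hence the second-order sufficient condition holds.

*(b)* For $\varepsilon=0$, eliminating $x$ leaves the function $\ell(u)^2/|u|^2$ on the circle $|u-c|=25$. Its values at the consecutive points $(0,1)$, $(15,6)$, $(25,26)$ are $25$, $900/261$, $6400/1301$, and the middle one is the smallest. The function is analytic and positive on this arc, so it has a strict local minimum there with positive value. By Corollary 3.3, the corresponding minimizer of (6.1) persists for small $\varepsilon$.

*(c)* Put $\xi=\varepsilon x$, and multiply the objective by $\varepsilon^2$ and the first constraint by $\varepsilon$. As $\varepsilon\to0$, the problem tends to
$$\min\{|\xi|^2:\ \langle\xi,u\rangle=0,\ |u-c|^2-625+1300\xi_1-675|\xi|^2=0\}.$$
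The point $\xi=(1,0)$, $u=c$ is regular and stationary, with multiplier $(0,\frac1{25})$ and $G=\operatorname{diag}(-26,\frac1{25})$. Its tangent space is given by $\dot\xi_1=0$ and $\dot u_1=-26\dot\xi_2$. There the form of $G$ equals $(26\dot\xi_2^2+\dot u_2^2)/25$, which is positive definite. So (6.1) has a strict local minimizer with value of order $\varepsilon^{-2}$.

All four minimizers persist for small $\eta>0$. The values in (a) become $-7\eta+O(\eta^2)$ and $-15\eta+O(\eta^2)$, so three of the four are non-global. At the remaining one, stationarity in $u$ gives $\lambda=(-2\eta,\eta/10)+O(\eta^2)$, and hence $G\succ0$.

We will also need a vector $v\in\mathbb R^2$ with $v^TGv>0$ at all four points. Take $v=(1,v_2)^T$ with $v_2\ne0$ small, fixed before $\varepsilon$ and $\eta$. This works in (a) and (b), since $G_{11}=1$ there when $\varepsilon=\eta=0$. In (c), returning to the original variables, $v^TGv\to+\infty$ as $\varepsilon\to0$.

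The three Hessians in (6.1) are linearly independent $2\times2$ matrices, so they are not simultaneously diagonalizable.

To combine examples, call a problem with $n$ rows and $m=\kappa$ equality constraints an *$(n,N)$-block* if it has

1. a zero $\bar\lambda$ of $\varphi$ with $G(\bar\lambda)\succ0$ and $\varphi'(\bar\lambda)$ nonsingular;
2. $N$ distinct multipliers $\lambda^1,\dots,\lambda^N$ satisfying Corollary 3.3(i);
3. a vector $d$ with $B(d)\succ0$, and a linear functional $f$ that is positive on $d$ and on every $\lambda^i-\bar\lambda$.

LEMMA 6.1. *If an $(n_1,N_1)$-block and an $(n_2,N_2)$-block exist for the same $\mathbb F$ and $r$, then so does an $(n_1+n_2,N_1+N_2)$-block.*

*Proof.* In this proof, subscripts refer to the two blocks. By adding multiples of the constraints to the objectives, assume that $\bar\lambda_1=\bar\lambda_2=0$.

For small $\delta>0$, the map $R\lambda=f_1(\lambda)d_2+\delta\lambda$ is invertible. It sends $d_1$ and all $\lambda_1^i$ into the open cone $\{d:B_2(d)\succ0,\ f_2(d)>0\}$. For $\tau>0$, take the problem whose Lagrangian is
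$$L_1(X_1,\lambda)+\tau^{3/2}L_2(X_2,R\lambda/\tau).$$
Its Hessian is block diagonal, and $\theta(\lambda)=\theta_1(\lambda)+\tau^{3/2}\theta_2(R\lambda/\tau)$.

Near $\lambda_1^i$, the matrix $\tau G_2(R\lambda/\tau)=\tau A_2+B_2(R\lambda)$ is positive definite for small $\tau\ge0$. So $\tau\theta_2(R\lambda/\tau)$ extends smoothly to $\tau=0$, and $\theta\to\theta_1$ in $C^2$ there. Each $\lambda_1^i$ therefore persists as a nondegenerate local minimizer of $\theta$, and $G$ has the required inertia.

Since $\nabla\theta_1(0)=0$, we also have
$$\tau^{-3/2}\big(\theta(\tau R^{-1}\zeta)-\theta_1(0)\big)\longrightarrow\theta_2(\zeta)$$
in $C^2$ near $0$ and near each $\lambda_2^j$. As $G_1(0)\succ0$, this gives $N_2$ further multipliers $\tau R^{-1}(\lambda_2^j+o(1))$, and a point $\bar\lambda=o(\tau)$ as in condition 1. Condition 3 holds with $d=d_1$ and $f=f_2\circ R$. ∎

THEOREM 6.2. *Let $\kappa\ge3$ and $n\ge1$. There is an instance of (1.1) with $\kappa$ inequality constraints and all $B_k\succ0$ that has at least $\lfloor3n/2\rfloor$ strict local non-global minimizers.*

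*Proof.* It suffices to treat $\mathbb F=\mathbb R$. Indeed, a real problem with $2r$ columns is a complex problem with $r$ columns and real Hessians.

The Lagrangian $\lambda_1(1-|x|^2)+2x_1+2\sum_{k\ge2}\lambda_kx_k$ has
$$\theta(\lambda)=\lambda_1+\Big(1+\sum_{k\ge2}\lambda_k^2\Big)\Big/\lambda_1 .$$
It defines a $(1,1)$-block, with $\bar\lambda=-e_1$, $\lambda^1=e_1$, $d=2e_2-e_1$ and $f(\lambda)=\lambda_1+\lambda_2$.

To obtain a $(2,3)$-block, start from Example 3, and let $y$ be the vector $v$ rotated by a right angle. Then $y^TG^{-1}y=v^TGv/\det G$. This number is negative at the three non-global minimizers and positive at the fourth minimizer.

Append columns $X_3,\dots,X_\kappa$ to $X$, keeping the Hessians of (6.1) and adding no linear terms to its three functions. Add the constraints $2(y^TX_3-\delta)=0$ and $2y^TX_k=0$ for $k>3$. If $\theta_0$ and $G_0$ belong to (6.1), then
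$$\theta(\lambda)=\theta_0(\lambda_1,\lambda_2)-y^TG_0(\lambda_1,\lambda_2)^{-1}y\sum_{k\ge3}\lambda_k^2-2\delta\lambda_3 .$$
For $\delta=0$, the four multipliers, extended by zeros, are nondegenerate critical points of $\theta$. The three non-global ones are local minimizers of $\theta$.

All four persist for small $\delta>0$, and they satisfy $\lambda_3=-\delta/(y^TG_0^{-1}y)$. So $\lambda_3$ is positive at the first three and negative at the fourth. Finally, add $\rho\|X\|^2$ to the third constraint, with $\rho>0$ small enough to preserve these properties. The result is a $(2,3)$-block with $d=e_3$ and $f(\lambda)=\lambda_3$.

Lemma 6.1 now gives an $(n,\lfloor3n/2\rfloor)$-block. Choose a basis $d^1,\dots,d^m$ of $\mathbb R^m$ with $B(d^k)\succ0$ for all $k$, and replace the constraints by $\tilde g_k=(d^k)^Tg$. Replacing $q$ by $q-M\sum_k\tilde g_k$ adds $M$ to every component of every multiplier. For large $M$, Corollary 3.3 applies to the inequalities $\tilde g_k\le0$. ∎

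## 7. Conclusions.

The necessary conditions of [13] extend to a complete characterization of the local non-global minimizers of (1.1) for $m\le\kappa$, and this range cannot be enlarged. The number of strict local non-global minimizers can grow with $n$. Their values are distinct, however, and no sublevel set has more than two bounded components.

We have not determined the largest possible number of strict local non-global minimizers. For $m=\kappa\ge3$ it lies between $\lfloor3n/2\rfloor$ and $(2n)^m$. We also leave open whether these points can be found in polynomial time when $m$ is part of the input.

## Appendix.

The following facts are classical in the theory of indefinite inner products [8]. We include a proof for completeness.

PROPOSITION A.1. *Let $G$ be a nonsingular Hermitian matrix with exactly one negative eigenvalue.*

*(i) If $d\ne0$, $d^HGd\le0$ and $d^HGx=0$, then $x^HGx\ge0$.*

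*(ii) If $GS$ is Hermitian, there is $\sigma\in\mathbb C$ such that $Gp(S)\succeq0$, where $p(t)=(t-\sigma)(t-\bar\sigma)$. Consequently $\langle D,Gp(S)D\rangle\ge0$ for all $D$, with equality only if $p(S)D=0$.*

*Proof.* (i) Otherwise $d$ and $x$ span a two-dimensional subspace on which the form is nonpositive. This is impossible, because the positive spectral subspace has codimension one.

(ii) Work over $\mathbb C$. The $G$-orthogonal complement of an eigenvector of $S$ is $S$-invariant. If every eigenvector $d$ had $d^HGd>0$, induction would give a $G$-orthogonal basis of such vectors, and $G$ would be positive definite. So $Sd=\sigma d$ for some $d\ne0$ with $d^HGd\le0$.

Since $GS=S^HG$, we have $d^HG(S-\bar\sigma I)=0$. Part (i) therefore gives
$$Gp(S)=(S-\bar\sigma I)^HG(S-\bar\sigma I)\succeq0 .$$
The last assertion follows because $G$ is nonsingular. ∎
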